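\documentclass[11pt]{amsart}
\usepackage[margin=0.85in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,mathtools}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newcommand{\rank}{\operatorname{rank}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\smin}{\sigma_{\min}}
\newcommand{\base}{\mathrm{base}}
\newcommand{\R}{\mathbb R}
\newcommand{\Pp}{\mathbb P}
\newcommand{\Ee}{\mathbb E}
\newcommand{\1}{\mathbf 1}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title[The logarithmic moment is optimal]{The optimal moment condition for extreme least
singular values of random row submatrices with bounded-density entries}
\author{Claude}
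\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $A_m\in\R^{N_m\times m}$, with $N_m/m\to\gamma>1$, consist of independent copies of a real
random variable $\xi$ with a bounded density, and let $M_m$ be the minimum of the least singular
values of its square row submatrices. For centered subgaussian $\xi$, Yang, Wen and Shmalo proved
that
\[
\frac1m\log M_m\xrightarrow{\Pp}-\bigl(\gamma\log\gamma-(\gamma-1)\log(\gamma-1)\bigr),
\]
and asked whether the tail assumption can be weakened. We show that this limit fails whenever
$\Pp\{|\xi|>t\}$ is not $o(1/\log t)$: along a subsequence, $M_m$ is exponentially larger than
predicted. Conversely, the limit holds whenever $\Ee\log(1+|\xi|)<\infty$, with no centering.
Among bounded-density laws, the logarithmic moment is therefore the weakest sufficient moment
condition. For an explicit heavier tail, exponential decay disappears altogether and
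$M_m\ge\exp(-81\log^3m)$ with probability tending to one. For bounded-density entries and
$N_m=2m-1$, the Balan--Wang parameter divided by the largest row norm has exponential base $1/4$
in probability if and only if $\Pp\{|\xi|>t\}=o(1/\log^2t)$.
\end{abstract}

\maketitle

\section{Introduction}

For $A\in\R^{N\times m}$ with $N\ge m$ and $I\subset[N]$, write $A_I$ for the submatrix with row
set $I$. We are concerned with
\[
M_m(A):=\min_{I\subset[N],\,|I|=m}\smin(A_I).
\]
The following \emph{standing assumptions} are in force throughout: $\xi$ is a real random variable
with a Lebesgue density bounded by $K$, the entries of $A_m\in\R^{N_m\times m}$ are independent
copies of $\xi$, and $N_m/m\to\gamma\in(1,\infty)$. The minimum then runs over
$\exp\{h(\gamma)m+o(m)\}$ sets, where
\[
h(\gamma):=\gamma\log\gamma-(\gamma-1)\log(\gamma-1).
\]
Treating the submatrices as independent predicts the \emph{entropy law}
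\begin{equation}\label{eq:law}
\frac1m\log M_m(A_m)\xrightarrow{\Pp}-h(\gamma).
\end{equation}

For Gaussian entries, Rademacher and Shu \cite{RS} showed that $M_m(A_m)$ is exponentially small,
Shmalo \cite{Shmalo} proved \eqref{eq:law}, and H\"aggblom \cite{Hag} refined it for $N_m=2m-1$.
Yang, Wen and Shmalo \cite{YWS} extended \eqref{eq:law} to centered subgaussian entries with a
bounded density. Wen, H\"aggblom and Yang \cite{WHY} treated submatrices with surplus rows under
the same distributional assumptions. The lower bound in \eqref{eq:law} needs no tail hypothesis
\cite[Proposition~6.1]{Shmalo}, and \cite[Section~7]{YWS} asks whether subgaussianity can be
relaxed in the full law. One might expect a bounded density alone to suffice.

Our first theorem shows that it does not. The second shows that the obstruction is sharp on the
scale of moment conditions.

\begin{theorem}[Logarithmic tails break the entropy law]\label{thm:fail}
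Under the standing assumptions, suppose that
\[
\limsup_{t\to\infty}\,(\log t)\,\Pp\{|\xi|>t\}>0.
\]
Then there are $\eta>0$ and an infinite sequence of dimensions $m$ along which
\begin{equation}\label{eq:fail}
\Pp\bigl\{M_m(A_m)\ge e^{-(h(\gamma)-\eta)m}\bigr\}\longrightarrow1.
\end{equation}
\end{theorem}

\begin{theorem}[A logarithmic moment suffices]\label{thm:hold}
Under the standing assumptions, if $\Ee\log(1+|\xi|)<\infty$, then \eqref{eq:law} holds.
\end{theorem}

\begin{corollary}[Optimal moment condition]\label{cor:moment}
Fix a sequence $N_m$ with $N_m/m\to\gamma>1$.
\begin{enumerate}[label=(\alph*),leftmargin=2.3em]
\item Let $\Phi:[0,\infty)\to[0,\infty)$ be nondecreasing. The law \eqref{eq:law} holds for every
bounded-density $\xi$ with $\Ee\Phi(|\xi|)<\infty$ if and only if
$\liminf_{t\to\infty}\Phi(t)/\log t>0$.
\item Let $\xi$ have a bounded density and satisfy $\Pp\{|\xi|>t\}\asymp(\log t)^{-\kappa}$ as
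$t\to\infty$, where $\kappa>0$. Then \eqref{eq:law} holds if and only if $\kappa>1$. For
$\kappa\le1$, \eqref{eq:fail} holds along the full sequence of dimensions for some $\eta>0$.
\end{enumerate}
\end{corollary}

The same moment governs the concentration of the zeros of random polynomials near the unit circle
\cite{IZ}. For still heavier tails, the whole exponent can be lost.

\begin{theorem}[Collapse of the exponent]\label{thm:collapse}
Under the standing assumptions, suppose that $\Pp\{|\xi|>t\}=1/\log\log\log t$ for all
sufficiently large $t$. Then
\[
\Pp\bigl\{M_m(A_m)\ge e^{-81\log^3m}\bigr\}\longrightarrow1,
\qquad
\frac1m\log M_m(A_m)\xrightarrow{\Pp}0.
\]
\end{theorem}

The obstruction in Theorem~\ref{thm:fail} is a loss of entropy. Suppose that two rows each have
one dominant entry, in the same column. Selecting either row then has almost the same effect,
namely to delete that column. A linear number of such pairs makes the number of essentially
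different submatrices exponentially smaller than $\binom{N_m}{m}$.

\medskip
\paragraph{Comparison with the subgaussian argument.}
The proof of Theorem~\ref{thm:hold} keeps the second-moment method of \cite{Shmalo} and the
division into base rows and probe rows of \cite{YWS}. The local central limit theorem and the
normal-vector theorem used in \cite{YWS} do not apply under a logarithmic moment. Four other steps
take their place.
\begin{enumerate}[label=(\roman*),leftmargin=2.3em]
\item After discarding $o(m)$ rows, column $j$ is bounded by about $e^{\theta j}\log m$, with
$\theta$ small. This is the only use of the logarithmic moment.
\item This graded bound prevents the coefficients of a linear relation among the rows from
decaying quickly. Deducing such a statement from the invertibility of rectangular submatrices
follows the approach to no-gaps delocalization in \cite{RVgaps}.
\item Base rows are selected by maximal volume, so that a fresh row has bounded coefficients with
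probability bounded away from zero.
\item Probes are used in pairs. The small-ball lower bound becomes a collision probability for two
identically distributed variables, which Cauchy--Schwarz controls. In fixed dimension, Gregoratti
and Maran \cite{GM} showed by a different argument that i.i.d.\ rows force a linear small-ball
lower bound as the radius tends to zero.
\end{enumerate}

\subsection{Phase retrieval and the normalized Balan--Wang parameter}

For a matrix $A\in\R^{(2m-1)\times m}$ in which every $m$ rows are linearly independent, the
parameter
\[
\omega(A):=\min_{\rank(A_J)<m}\sigma_m(A_{J^c})
\]
of Balan and Wang \cite{BW} measures how stably $\pm x$ can be recovered from $|Ax|$. It equals
$M_m(A)$ \cite[Proposition~1.3]{YWS}. Since $h(2)=\log4$, the preceding results describe when
$\omega(A_m)$ has exponential base $1/4$. The conjecture of Balan and Wang concerns $\omega(A)$
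divided by the largest row norm. For this ratio we obtain an exact criterion, which extends
\cite[Corollary~1.4]{YWS}.

\begin{corollary}[Exact criterion for the normalized base]\label{cor:phase}
Under the standing assumptions, let $N_m=2m-1$ and let $R_m$ be the largest Euclidean norm of a
row of $A_m$. Then
\[
\Bigl(\frac{\omega(A_m)}{R_m}\Bigr)^{1/m}\xrightarrow{\Pp}\frac14
\qquad\text{if and only if}\qquad
\lim_{t\to\infty}(\log t)^2\,\Pp\{|\xi|>t\}=0.
\]
\end{corollary}

\begin{remark}[Scope of the results]\label{rem:scope}
Theorems~\ref{thm:fail} and~\ref{thm:collapse} constrain only the tail of $|\xi|$, so they include
symmetric laws with smooth positive densities. Theorem~\ref{thm:hold} asserts convergence in
probability only. We do not claim the deviation bound $Ce^{-c\sqrt m}$ or the almost-sure law of
\cite{YWS} under its hypothesis. Our results do not decide \eqref{eq:law} for laws whose tail is
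$o(1/\log t)$ but whose logarithmic moment is infinite.
\end{remark}

Section~\ref{sec:prelim} collects anti-concentration estimates and a pivoting lemma.
Section~\ref{sec:geometry} carries out steps (i)--(iii). Section~\ref{sec:lower}, which depends
only on Section~\ref{sec:prelim}, contains the lower bounds. Section~\ref{sec:upper} carries out
step (iv), and Section~\ref{sec:conclusion} deduces the results stated above.

\section{Preliminaries and dominant pivots}\label{sec:prelim}

Logarithms are natural. We abbreviate $N=N_m$ and put
\[
G(x):=\Pp\{|\xi|>e^x\}.
\]
Positive constants $c,C$ may depend on the law of $\xi$ and on fixed parameters, but not on $m$.
Inequalities are asserted for sufficiently large $m$, and ``with high probability'' means with
probability tending to one.

We use the following result of Rudelson and Vershynin \cite[Theorems~1.1 and~1.2]{RVdens}.

\begin{theorem}[Densities of projections]\label{thm:RV}
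If $X\in\R^n$ has independent coordinates with densities at most $K$, then its orthogonal
projection onto any fixed $d$-dimensional subspace has density at most $(C_0K)^d$, with $C_0$
absolute. For $d=1$ the density is at most $\sqrt2K$.
\end{theorem}

Thus, for a fixed vector $z\ne0$ and a fixed subspace $E$ of codimension at least $d$,
\begin{equation}\label{eq:small-ball}
\Pp\{|\langle z,X\rangle|\le s\}\le\frac{3Ks}{\|z\|_2},
\qquad
\Pp\{\dist(X,E)\le s\}\le(2C_0Ks)^d.
\end{equation}
The next estimate is standard; compare \cite[Section~4]{YWS}.

\begin{lemma}[One square matrix]\label{lem:one}
If $B\in\R^{n\times n}$ has independent entries with densities at most $K$, then
$\Pp\{\smin(B)\le s\}\le3Kn^{3/2}s$ for every $s>0$.
\end{lemma}

\begin{proof}
Suppose that $\|w^{\mathsf T}B\|_2\le s$ for a unit vector $w$. Some $|w_i|$ is at least
$n^{-1/2}$, so row $i$ lies within $\sqrt n\,s$ of the span of the other rows. For each $i$,
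condition on the other rows and apply \eqref{eq:small-ball} to a unit vector orthogonal to them.
Then sum over $i$.
\end{proof}

A union bound recovers the known estimate
\begin{equation}\label{eq:easy-lower}
\Pp\{M_m(A_m)\le e^{-(h(\gamma)+\varepsilon)m}\}\longrightarrow0\qquad(\varepsilon>0).
\end{equation}
For a crude bound in the other direction, choose $L$ with $\Pp\{|\xi|\le L\}>1/\gamma$. With high
probability, at least $m$ entries of the first column lie in $[-L,L]$. Testing the corresponding
submatrix on the first coordinate vector gives
\begin{equation}\label{eq:easy-upper}
\Pp\{M_m(A_m)\le L\sqrt m\}\longrightarrow1.
\end{equation}

Both of our lower bounds rest on the following deterministic fact.

\begin{lemma}[Deleting a dominant pivot]\label{lem:pivot}
Let $2\le n\le m$ and $H\ge8m$. Suppose that $B\in\R^{n\times n}$ satisfies $\smin(B)\le1$ and
$|B_{ij}|\ge H^4$, and that all other entries of row $i$ and column $j$ have modulus at most $H$.
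If $B'$ is obtained by deleting that row and column, then
\[
\smin(B')\le\smin(B)+H^{-1}.
\]
\end{lemma}

\begin{proof}
Take a unit vector $v$ with $\|Bv\|_2=\sigma:=\smin(B)$. Row $i$ gives
\[
|v_j|\le(1+\sqrt mH)H^{-4}\le2\sqrt mH^{-3}\le\tfrac12.
\]
Let $v'$ be $v$ without its $j$th coordinate. Then $\|v'\|_2^{-1}\le1+2|v_j|$ and
\[
\|B'v'\|_2\le\sigma+\sqrt mH|v_j|\le\sigma+2mH^{-2}\le2.
\]
Hence $\smin(B')\le\sigma+2mH^{-2}+8\sqrt mH^{-3}\le\sigma+H^{-1}$.
\end{proof}

\section{Geometry of linear relations among the rows}\label{sec:geometry}

In this section and in Section~\ref{sec:upper} we assume $\Ee\log(1+|\xi|)<\infty$. Fix
$\alpha\in(0,h(\gamma))$ and put $t:=e^{-\alpha m}$. We begin by choosing the remaining
parameters.

For $\delta\in(0,1/2)$ with $1+\delta<\gamma-2\delta$, set
\[
r:=\lfloor\delta m\rfloor,\qquad
n:=\lfloor(\gamma-2\delta)m\rfloor,\qquad
\ell:=m-2+r,\qquad
u_*:=m-r-1.
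\]
The letter $J$ will denote a uniformly random $\ell$-subset of $[n]$, independent of all matrix
entries. We write $\Pp_J$ and $\Ee_J$ for averages over $J$ alone. If $U\subset[n]$ has $u_*$
elements, then $\Pp_J\{U\subset J\}=\binom{\ell}{u_*}/\binom{n}{u_*}$, and Stirling's formula gives
\[
-\frac1m\log\Pp_J\{U\subset J\}\longrightarrow
(1-\delta)\left[h\Bigl(\frac{\gamma-2\delta}{1-\delta}\Bigr)
-h\Bigl(\frac{1+\delta}{1-\delta}\Bigr)\right].
\]
The limit tends to $h(\gamma)$ as $\delta\downarrow0$. We fix $\delta$ so small that it exceeds
$\alpha$. Then
\begin{equation}\label{eq:J-top}
\Pp_J\{U\subset J\}\le t\qquad(|U|=u_*).
\end{equation}

Next fix $p<1$ with $\ell/n\le p$ for all large $m$. A given set of size $u$ is contained in $J$
with probability at most $p^u$. For $0<\lambda<1$, it has at most $(e/\lambda)^{\lambda u}$ subsets
of size at most $\lambda u$. Consequently, for a sufficiently small fixed $\lambda>0$,
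\begin{equation}\label{eq:J-small}
\Pp_J\{|U\setminus J|\le\lambda|U|\}
\le\bigl((e/\lambda)^{\lambda}p^{1-\lambda}\bigr)^{|U|}\le e^{-\lambda|U|}
\qquad(U\subset[n]).
\end{equation}

Finally, put
\[
\theta:=\lambda/50,\qquad L_j:=e^{\theta\max\{j,2\}}\log m.
\]
Call $Y\in\R^m$ \emph{tame} if $|Y_j|\le L_j$ for all $j\le m$. Let $\nu$ be the law of a row of
$A_m$ conditioned to be tame.

\begin{lemma}[Graded truncation]\label{lem:tame}
With high probability, $A_m$ has at least $n+r$ tame rows. Under $\nu$, the coordinates are
independent, their densities are at most $2K$, and the first two have the same law.
\end{lemma}

\begin{proof}
The logarithmic moment gives $\sum_{j\ge1}G(\theta j)<\infty$. A row fails to be tame with
probability at most $\sum_{j\ge1}G(\theta j+\log\log m)$, which tends to zero by dominated
convergence. Since $N-n-r\ge\delta m/2$, Markov's inequality proves the first claim. Tameness is a
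product event whose factors have probability at least $1/2$, and $L_1=L_2$. This proves the
second claim.
\end{proof}

Let $D$ be an $(n+2)\times m$ matrix. We call $D$ \emph{regular} if it has the following two
properties, where $k_*:=\lfloor m/21\rfloor$.
\begin{enumerate}[label=(R\arabic*),leftmargin=3em]
\item For $2\le k\le k_*$ and any $k$ rows, restricted to columns $2,\dots,21k$, each of these
rows is at distance at least $m^{-1/10}$ from the span of the other $k-1$.
\item For any $m-r$ rows, restricted to columns $2,\dots,m$, each of these rows is at distance at
least $m^{-1}$ from the span of the other $m-r-1$.
\end{enumerate}
Regularity does not involve the first column and is invariant under permutations of the rows.

\begin{lemma}[Regularity is typical]\label{lem:regular}
If the rows of $D$ are independent with law $\nu$, then
$\Pp\{D\text{ is not regular}\}\le Cm^{-2}$.
\end{lemma}

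\begin{proof}
The spans in (R1) have codimension at least $20k$, and those in (R2) have codimension at least
$r$. By \eqref{eq:small-ball} and a union bound, the failure probability is at most
\[
\sum_{k=2}^{k_*}(n+2)^k(Cm^{-1/10})^{20k}+m2^{n+2}(C/m)^r=O(m^{-2}).\qedhere
\]
\end{proof}

The next lemma shows that a linear relation among the rows retains enough mass outside a random
set $J$. It holds for every such relation, so the relation may depend on $D$ in any way.

\begin{lemma}[Mass outside a random set]\label{lem:spread}
Let $D$ be regular with tame rows. Let $w\in\R^{n+2}$ be orthogonal to columns $2,\dots,m$ of
$D$, with $w_{n+2}=1$. Put $V:=\bigl(\sum_{i\in[n]\setminus J}w_i^2\bigr)^{1/2}$. Then, for all
$m$ larger than a constant independent of $D$ and $w$,
\[
\Ee_J\min\{1,t/V\}\le m^{2/3}t.
\]
\end{lemma}

\begin{proof}
Let $w_1^*\ge\dots\ge w_n^*$ be the decreasing rearrangement of $|w_1|,\dots,|w_n|$. Fix
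$2\le k\le k_*$. Let $T$ consist of $n+1$, $n+2$ and the indices of $w_1^*,\dots,w_{k-2}^*$. Write
$D_i$ for row $i$ restricted to columns $2,\dots,21k$. By (R1), orthogonality and tameness,
\[
m^{-1/10}\le\Bigl\|\sum_{i\in T}w_iD_i\Bigr\|_2
=\Bigl\|\sum_{i\notin T}w_iD_i\Bigr\|_2
\le\sqrt{21k}\,e^{21\theta k}(\log m)\sum_{u=k-1}^nw_u^*.
\]
We have $\sqrt{21k}\le Ce^{\theta k}$ and $\sum_{u\le n}1/u\le2\log m$. Hence some $u\ge k-1$
satisfies
\[
uw_u^*\ge c\,m^{-1/10}e^{-22\theta k}/\log^2m.
\]
Apply \eqref{eq:J-small} to the indices of $w_1^*,\dots,w_u^*$. With probability at least
$1-e^{-\lambda u}$, we get $V\ge\sqrt{\lambda u}\,w_u^*\ge\sqrt{\lambda/n}\,uw_u^*$. Since
$\frac12+\frac1{10}<\frac58$, it follows that
\begin{equation}\label{eq:V-mid}
\Pp_J\{V<v_k\}\le e^{-\lambda(k-1)},\qquad v_k:=m^{-5/8}e^{-22\theta k}\qquad(2\le k\le k_*).
\end{equation}

Now take $|T|=m-r$, use columns $2,\dots,m$, and apply (R2) in place of (R1). This gives
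$m^{-1}\le\sqrt m\,L_m\,nw_{u_*}^*$, so $w_{u_*}^*\ge e^{-2\theta m}$. Therefore
$V<e^{-2\theta m}$ forces $J$ to contain the indices of $w_1^*,\dots,w_{u_*}^*$. By
\eqref{eq:J-top},
\begin{equation}\label{eq:V-top}
\Pp_J\{V<e^{-2\theta m}\}\le t.
\end{equation}

Splitting according to the size of $V$ and using \eqref{eq:V-mid} and \eqref{eq:V-top}, we obtain
\[
\Ee_J\min\{1,t/V\}
\le\frac t{v_2}+\sum_{k=2}^{k_*-1}e^{-\lambda(k-1)}\frac t{v_{k+1}}
+e^{-\lambda(k_*-1)}e^{2\theta m}t+t.
\]
Here $22\theta<\lambda$ and $2\theta m=\lambda m/25\le\lambda(k_*-1)$. The right-hand side is thus
at most $Cm^{5/8}t\le m^{2/3}t$.
\end{proof}

Let $X_1,\dots,X_n$ be independent \emph{base rows} with law $\nu$. For $Y\in\R^m$, write
$\overline Y:=(Y_3,\dots,Y_m)$. Almost surely, $(\overline X_i)_{i\in S}$ is a basis of $\R^{m-2}$
for every $(m-2)$-set $S\subset[n]$. Define the coefficients $\beta_i^S(Y)$ by
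\[
\overline Y=\sum_{i\in S}\beta_i^S(Y)\overline X_i.
\]
Call $Y$ \emph{light for $S$} if $|\beta_i^S(Y)|\le1$ for all $i\in S$. Let $S(J)$ be the
$(m-2)$-subset of $J$ maximizing $|\det(\overline X_i)_{i\in S}|$, with ties broken
lexicographically. Neither $S(J)$ nor the coefficients depend on the first two coordinates of any
row.

The following lemma combines the maximal-volume principle \cite{GT} with the counting argument
used for sample compression \cite{FW}.

\begin{lemma}[Fresh rows are often light]\label{lem:light}
There is $p_0>0$ such that, with probability at least $1-e^{-m}$ over the base rows,
\[
\nu\{Y:Y\text{ is light for }S(J)\}\ge p_0\qquad\text{for every $\ell$-set }J\subset[n].
\]
\end{lemma}

\begin{proof}
Let $\pi(S)$ be the $\nu$-measure of the rows that are light for $S$. Replacing $\overline X_i$ by
$\overline X_j$ in the basis multiplies the absolute determinant by $|\beta_i^S(X_j)|$. By
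maximality, all $r$ rows indexed by $J\setminus S(J)$ are light for $S(J)$. For fixed
$S\subset J$, conditioning on the rows in $S$ therefore gives
\[
\Pp\{S(J)=S,\ \pi(S)<p_0\}\le p_0^r.
\]
There are at most $3^n$ pairs $S\subset J$, and $3^np_0^r\le e^{-m}$ for a small enough constant
$p_0$.
\end{proof}

\section{Lower estimates for heavy tails}\label{sec:lower}

Only the standing assumptions and Section~\ref{sec:prelim} are used here.

\begin{proposition}[Twin rows reduce the entropy]\label{prop:twins}
Let $c_1,c_2>0$. Suppose that, along an infinite sequence of dimensions $m$, there are numbers
$x_m$ with
\begin{equation}\label{eq:scale}
x_m\ge h(\gamma)m,\qquad \frac{c_1}m\le G(4x_m)\le G(x_m)\le\frac{c_2}m.
\end{equation}
Then \eqref{eq:fail} holds along this sequence for some $\eta>0$.
\end{proposition}

\begin{proof}
Put $H:=e^{x_m}$. Give each entry a \emph{type}: small, medium or huge, according as its modulus
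lies in $[0,H]$, $(H,H^4]$ or $(H^4,\infty)$. A \emph{twin} is an unordered pair of rows
$\{i,i'\}$ together with a column $j$ such that the entries $(i,j)$ and $(i',j)$ are huge, while
all other entries of these two rows and of this column are small. Distinct twins have distinct
columns and disjoint row pairs.

We first count twins. By \eqref{eq:scale}, their number $W$ satisfies
\[
\Ee W=m\binom N2G(4x_m)^2\bigl(1-G(x_m)\bigr)^{N+2m-4}\ge3c_3m
\]
for some $c_3\in(0,1/2)$. Let $W^{ij}$ be the number of twins after the entry $(i,j)$ is resampled
independently. At most two twins involve row $i$ or column $j$, so $|W-W^{ij}|\le2$. Moreover,
$W=W^{ij}$ if the old and new entries are both small. The Efron--Stein inequality
\cite[Theorem~3.1]{BLM} gives
\[
\Var W\le\frac12\sum_{i,j}\Ee(W-W^{ij})^2\le4c_2N.
\]
Hence $W\ge q:=\lceil c_3m\rceil$ with high probability. Also, with probability $1-O(1/m)$, no
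entry has a type whose probability is less than $m^{-3}$.

Condition on an array of types with these two properties, and select $q$ twins. The entries remain
independent, and their conditional densities are at most $Km^3$.

Given an $m$-set $I$, form $B_I$ from $A_I$ as follows. For each selected twin with exactly one
row in $I$, delete that row and the column of the twin. The result is a square submatrix of $A_m$
of order at least $m-q\ge1$. Each deletion is of the kind considered in Lemma~\ref{lem:pivot},
because the other row of the twin is absent. Repeated application of that lemma shows that
\begin{equation}\label{eq:reduce}
\smin(A_I)\le\tfrac12\quad\Longrightarrow\quad\smin(B_I)\le\smin(A_I)+m/H.
\end{equation}

The row and column sets of $B_I$ depend only on how many rows $I$ takes from each selected twin
and on which of the other $N-2q$ rows it takes. The number of different submatrices $B_I$ is thus
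at most the coefficient of $z^m$ in $(1+z+z^2)^q(1+z)^{N-2q}$. For every $z>0$, this coefficient
is at most
\[
z^{-m}(1+z)^N\Bigl(1-\frac z{(1+z)^2}\Bigr)^q.
\]
Taking $z=1/(\gamma-1)$ bounds it by
\[
\exp\{(h(\gamma)-2\eta)m+o(m)\},\qquad \eta:=\frac{c_3(\gamma-1)}{2\gamma^2}.
\]
The number being bounded is at least one, so $2\eta\le h(\gamma)$.

Put $s:=e^{-(h(\gamma)-\eta)m}$. Then $1/H\le s\le1/2$. By \eqref{eq:reduce},
Lemma~\ref{lem:one} and a union bound over the different $B_I$, the conditional probability that
$M_m(A_m)\le s$ is at most
\[
e^{(h(\gamma)-2\eta)m+o(m)}\cdot3Km^{9/2}(m+1)s=e^{-\eta m+o(m)}.
\]
This bound is uniform over the arrays of types considered, which completes the proof.
\end{proof}

For the tail in Theorem~\ref{thm:collapse}, deletion can be continued until only a submatrix of
polylogarithmic order remains.

\begin{proposition}[Reduction to small submatrices]\label{prop:collapse}
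If $\Pp\{|\xi|>s\}=1/\log\log\log s$ for all sufficiently large $s$, then
$M_m(A_m)\ge e^{-81\log^3m}$ with high probability.
\end{proposition}

\begin{proof}
Call an entry $a$ \emph{large} if $|a|>H_0:=\exp\exp(m^5)$, and call $\log\log|a|$ its
\emph{height}. An entry is large with probability $1/(5\log m)$. On $[m^5,\infty)$ the height has
density $1/(u\log^2u)\le m^{-5}$. There are $O(m^4)$ pairs of entries. Thus, with probability
$1-O(1/m)$, the heights of the large entries differ from each other and from $m^5$ by more than
$2$. Since $\log4<2$, on this event every large entry $a$ has the following property:
\begin{equation}\label{eq:dominant}
|a|^{1/4}\ge H_0,\qquad |a'|\le|a|^{1/4}\ \text{ for every other entry $a'$ with }|a'|\le|a|.
\end{equation}

Let $k:=\lceil20\log^2m\rceil$. There are at most $(Nm)^k\le m^{3k}$ submatrices of size
$k\times k$. A given one contains no large entry with probability at most
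$e^{-k^2/(5\log m)}\le m^{-4k}$. By Lemma~\ref{lem:one}, its least singular value is at most
$2m^{-4k}$ with probability at most $6Kk^{3/2}m^{-4k}$. So, with high probability, every
$k\times k$ submatrix contains a large entry and has least singular value greater than $2m^{-4k}$.

Work on these events, and suppose that $\smin(A_I)\le m^{-4k}$ for some $I$. Repeatedly delete the
row and column of an entry $a$ of largest modulus, until a $k\times k$ matrix remains. At each
step $a$ is large, so by \eqref{eq:dominant} Lemma~\ref{lem:pivot} applies with $H=|a|^{1/4}$. The
final matrix has least singular value at most $m^{-4k}+m/H_0\le2m^{-4k}$, a contradiction. Hence
$M_m(A_m)>m^{-4k}\ge e^{-81\log^3m}$.
\end{proof}

\section{Upper-tail estimate under a logarithmic moment}\label{sec:upper}

\begin{proposition}[Two probes reach the entropy scale]\label{prop:upper}
If $\Ee\log(1+|\xi|)<\infty$ and $0<\alpha<h(\gamma)$, then $M_m(A_m)\le e^{-\alpha m}$ with high
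probability.
\end{proposition}

\begin{proof}
We use the notation of Section~\ref{sec:geometry}, in particular $t=e^{-\alpha m}$. Conditional on
which rows of $A_m$ are tame, those rows are independent with law $\nu$. By Lemma~\ref{lem:tame},
it suffices to treat a matrix with $n+r$ independent rows of law $\nu$. The first $n$ are the base
rows $X_1,\dots,X_n$, and the other $r$ are the \emph{probes}. Below, $Y,Y'$ denote two probes.

\smallskip
\emph{Step 1: admissible probes.}
For an $(m-2)$-set $S\subset[n]$, define
\[
a_S(Y):=Y_2-\sum_{i\in S}\beta_i^S(Y)X_{i2},\qquad
b_S(Y):=Y_1-Y_2-\sum_{i\in S}\beta_i^S(Y)(X_{i1}-X_{i2}).
\]
Put $\rho:=\sqrt m\log^2m$. Call $Y$ \emph{admissible for $S$} if
\[
m^{-1}\le|a_S(Y)|\le m^2,\qquad m^{-1}\le|b_S(Y)|\le\rho.
\]

Take $S=S(J)$. Each of the two lower bounds fails with probability $O(1/m)$, as one sees by
integrating over $Y_2$ and over $Y_1$, respectively. If $Y$ is light for $S$, then
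$|a_S(Y)|\le mL_2\le m^2$. To bound $b_S(Y)$, condition on $J$ and on coordinates $3,\dots,m$ of
all rows. This determines $S$, the coefficients, and whether $Y$ is light. The differences
$Y_1-Y_2$ and $X_{i1}-X_{i2}$ remain independent, centered and bounded by $2L_1$. If $Y$ is light,
Chebyshev's inequality bounds the conditional probability of $|b_S(Y)|>\rho$ by
$4mL_1^2/\rho^2=O(\log^{-2}m)$.

Thus the probability that $Y$ is light but not admissible for $S(J)$ tends to zero. By Markov's
inequality and Lemma~\ref{lem:light}, with high probability over the base rows,
\begin{equation}\label{eq:admissible}
\Ee_J\,\nu\{Y:Y\text{ is admissible for }S(J)\}\ge p_0/2.
\end{equation}

\smallskip
\emph{Step 2: collisions.}
For admissible $Y$, the ratio $a_S(Y)/b_S(Y)$ lies in $\{x:m^{-2}\le|x|\le m^3\}$. Partition this
set into
\[
P\le C\rho(\log m)/t
\]
cells, on each of which the sign of $x$ is constant and $\log|x|$ varies by at most $t/(2\rho)$.
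Points $x,x'$ of one cell satisfy $|1-x'/x|\le t/\rho$. Say that $Y,Y'$ \emph{collide for $S$} if
both are admissible for $S$ and their ratios lie in the same cell. This relation is symmetric.

Let $D$ be the matrix with rows $X_1,\dots,X_n,Y,Y'$, and let $\zeta\in\R^{n+2}$ be its first
column. Write $a,b$ for $a_S(Y),b_S(Y)$, and $a',b'$ for the corresponding values at $Y'$. Almost
surely $a\ne0$. Define $w^S\in\R^{n+2}$ by
\[
w^S_{n+2}:=1,\qquad w^S_{n+1}:=-\frac{a'}a,\qquad
w^S_i:=\frac{a'}a\beta_i^S(Y)-\beta_i^S(Y')\quad(i\in S),
\]
and $w_i^S:=0$ for $i\in[n]\setminus S$. This vector does not depend on $\zeta$. It is orthogonal
to columns $3,\dots,m$ of $D$ by the definition of the coefficients, and to column $2$ because
$a'-(a'/a)a=0$. Subtracting column $2$ from column $1$ gives
$\langle w^S,\zeta\rangle=b'-(a'/a)b$. Therefore
\begin{equation}\label{eq:collision}
Y,Y'\text{ collide for }S\quad\Longrightarrow\quad
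|\langle w^S,\zeta\rangle|=|b'|\,\Bigl|1-\frac{a'/b'}{a/b}\Bigr|\le t.
\end{equation}
Since $\|w^S\|_2\ge1$, a collision implies that the square matrix with rows $Y$, $Y'$ and
$(X_i)_{i\in S}$ has least singular value at most $t$. It remains to show that, with high
probability, some pair of probes collides for some $S$.

For fixed base rows, define the symmetric kernel and its mean by
\[
F(Y,Y'):=\1_{\{D\text{ is regular}\}}\,\Pp_J\{Y,Y'\text{ collide for }S(J)\},
\qquad\mu:=\Ee[F(Y,Y')\mid\base].
\]
The entry $\zeta_{n+2}=Y_1'$ has density at most $2K$ and has coefficient one in
$\langle w^S,\zeta\rangle$. By \eqref{eq:collision},
\begin{equation}\label{eq:one-entry}
\Pp\{Y,Y'\text{ collide for }S(J)\mid J,\text{ all entries of $D$ except }Y_1'\}\le4Kt.
\end{equation}

\smallskip
\emph{Step 3: the first moment.}
Given the base rows and $J$, the collision probability is the sum of the squares of $P$ cell
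probabilities, which add up to the probability of admissibility. By Cauchy--Schwarz over the cells
and then over $J$, \eqref{eq:admissible} implies that the collision probability given the base
rows is at least $p_0^2/(4P)$. Regularity does not depend on $Y_1'$, so \eqref{eq:one-entry} yields
\[
\mu\ge\frac{p_0^2}{4P}-4Kt\,\Pp\{D\text{ is not regular}\mid\base\}.
\]
By Lemma~\ref{lem:regular} and Markov's inequality, the last conditional probability is at most
$1/m$ with high probability. Since $P\le C\sqrt m(\log^3m)/t$, with high probability
\begin{equation}\label{eq:first}
\mu\ge m^{-3/5}t.
\end{equation}

\smallskip
\emph{Step 4: the second moment.}
Let $J'$ be an independent copy of $J$, and put $w:=w^{S(J)}$ and $w':=w^{S(J')}$. If $Y,Y'$
collide for both $S(J)$ and $S(J')$, then
\begin{equation}\label{eq:both}
|\langle w,\zeta\rangle|\le t,\qquad|\langle w-w',\zeta\rangle|\le2t.
\end{equation}
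Condition on $J$, $J'$ and columns $2,\dots,m$ of $D$. This fixes $w$, $w'$ and whether $D$ is
regular. The second event in \eqref{eq:both} does not involve $\zeta_{n+2}$. Integrating first
over $\zeta_{n+2}$ and then applying \eqref{eq:small-ball}, we bound the conditional probability
of \eqref{eq:both} by
\[
Ct\min\{1,t/\|w-w'\|_2\}.
\]
The vector $w'$ vanishes on $[n]\setminus J'$, so
$\|w-w'\|_2^2\ge\sum_{i\in[n]\setminus J'}w_i^2$. Also, $w$ does not depend on $J'$. When $D$ is
regular, we may therefore average over $J'$ using Lemma~\ref{lem:spread}. This gives
$\Ee F(Y,Y')^2\le Cm^{2/3}t^2$. By Markov's inequality, with high probability
\begin{equation}\label{eq:second}
\Ee[F(Y,Y')^2\mid\base]\le m^{3/4}t^2.
\end{equation}

\smallskip
\emph{Step 5: amplification.}
Fix base rows satisfying \eqref{eq:first} and \eqref{eq:second}. Let $Z$ be the sum of $F$ over
all unordered pairs of probes, so that $\Ee[Z\mid\base]=\binom r2\mu$. Terms from disjoint pairs
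are independent. By symmetry and \eqref{eq:one-entry}, two terms sharing exactly one probe have
expected product at most $4Kt\mu$. Hence
\[
\Var(Z\mid\base)\le4Kr^3t\mu+r^2m^{3/4}t^2.
\]
Chebyshev's inequality and $r=\lfloor\delta m\rfloor$ now give
\[
\Pp\{Z=0\mid\base\}\le\frac{Ct}{r\mu}+\frac{Cm^{3/4}t^2}{r^2\mu^2}
\le C\bigl(m^{-2/5}+m^{-1/20}\bigr)\longrightarrow0.
\]
If $Z>0$, some pair of probes collides, as required.
\end{proof}

\section{Conclusion and applications}\label{sec:conclusion}

\begin{proof}[Proof of Theorem~\ref{thm:fail}]
We construct scales satisfying \eqref{eq:scale}. By hypothesis, there are $c_0>0$ and arbitrarily
large $y$ with $yG(y)\ge c_0$. For such $y$, put $y_k:=4^{-k}y$, and let $k\ge1$ be the first
index with $G(y_k)\le16G(y_{k-1})$. This index exists because $G(y)>0$ and $G\le1$. Set $x:=y_k$.
By minimality of $k$, we have $G(x)\ge G(y_{k-1})\ge16^{k-1}G(y)$. Consequently,
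\[
G(x)\le16G(4x),\qquad xG(x)\ge\frac{c_0}4,\qquad x^2\ge x^2G(x)\ge\frac{c_0y}{16}.
\]
The last inequality shows that $x\to\infty$, and hence $G(x)\to0$, as $y\to\infty$.

Put $c_2:=c_0/(4h(\gamma))$ and $m:=\lfloor c_2/G(x)\rfloor$. Then $m\to\infty$ and
\[
h(\gamma)m\le\frac{c_0}{4G(x)}\le x,\qquad
\frac{c_2}{32m}\le\frac{G(x)}{16}\le G(4x)\le G(x)\le\frac{c_2}m.
\]
Proposition~\ref{prop:twins} applies with $x_m=x$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:hold} and~\ref{thm:collapse}]
Theorem~\ref{thm:hold} follows from Proposition~\ref{prop:upper} and \eqref{eq:easy-lower}.
Theorem~\ref{thm:collapse} follows from Proposition~\ref{prop:collapse} and \eqref{eq:easy-upper}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:moment}]
(a) If the lower limit is positive, then $\Ee\Phi(|\xi|)<\infty$ implies the hypothesis of
Theorem~\ref{thm:hold}. Otherwise choose $t_k\ge\exp(2^k)$ with $\Phi(t_k)\le2^{-k}\log t_k$ for
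$k\ge1$. Let $\xi$ be uniform on $[t_k-1,t_k]$ with probability $1/\log t_k$, and uniform on
$[0,1]$ with the remaining probability. Its density is at most one, and
$\Ee\Phi(|\xi|)\le\Phi(1)+1$. On the other hand,
\[
\log(t_k-1)\,\Pp\{|\xi|>t_k-1\}\ge\frac{\log(t_k-1)}{\log t_k}\longrightarrow1,
\]
so Theorem~\ref{thm:fail} rules out \eqref{eq:law}.

(b) Here $G(x)\asymp x^{-\kappa}$. If $\kappa>1$, the logarithmic moment is finite. If
$\kappa\le1$, then $x_m:=h(\gamma)m^{1/\kappa}$ satisfies \eqref{eq:scale} for all large $m$, and
Proposition~\ref{prop:twins} applies.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:phase}]
Almost surely every $m$ rows of $A_m$ are linearly independent, so $\omega(A_m)=M_m(A_m)$.

Suppose first that $x^2G(x)\to0$. The logarithmic moment is then finite, and
Theorem~\ref{thm:hold} gives $\omega(A_m)^{1/m}\to1/4$ in probability. For every $\varepsilon>0$,
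\[
\Pp\{R_m>\sqrt m\,e^{\varepsilon m}\}\le2m^2G(\varepsilon m)\longrightarrow0,\qquad
\Pp\{R_m<e^{-\varepsilon m}\}\le2Ke^{-\varepsilon m}\longrightarrow0.
\]
Thus $R_m^{1/m}\to1$ in probability, and the asserted limit follows.

Conversely, suppose that $x^2G(x)\ge c_0>0$ for arbitrarily large $x$. For such $x$, put
$m:=\lfloor x/2\rfloor\ge x/3$. Since $A_m$ has at least $m^2$ entries,
\[
\Pp\{R_m>e^{2m}\}\ge1-(1-G(x))^{m^2}\ge1-e^{-c_0/9}.
\]
By \eqref{eq:easy-upper}, along these dimensions $(\omega(A_m)/R_m)^{1/m}\le e^{-2}+o(1)$ with
probability bounded away from zero. As $e^{-2}<1/4$, the limit fails.
\end{proof}

\section{Further questions}

We expect that, among bounded-density laws, \eqref{eq:law} is equivalent to
$\Pp\{|\xi|>t\}=o(1/\log t)$. Theorem~\ref{thm:fail} proves necessity. Our proof of sufficiency
stops at Lemma~\ref{lem:tame}, where the costs of truncating the columns are added over all
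scales.

For $\Pp\{|\xi|>t\}\sim c/\log t$, Corollary~\ref{cor:moment} shows that the decay rate stays
below $h(\gamma)$ by a fixed amount. We do not know whether $m^{-1}\log M_m(A_m)$ converges in this
critical case, or how a limit would depend on $c$.

\end{document}
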